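\documentclass[12pt]{amsart}
\usepackage{amssymb,fullpage}
\usepackage[all]{xy}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\N}{{\mathsf N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}
\title{On the hardness of approximating tensor rank within a factor less than 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Derksen reduced low rank matrix completion to tensor rank by adjoining slices of rank $1$ to a matrix. We determine how much hardness of approximation this construction can carry. Over $\Q$, the rank of his tensors can be approximated in polynomial time within every factor greater than $3/2$, and within no factor less than $3/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. By adjoining the slices to a tensor instead, we show that over every field the rank of an order $3$ tensor is NP-hard to approximate within every factor less than $2$. The best previously published factor is $1+1/1852$.
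\end{abstract}

\section{Introduction}
Let $\F$ be a field, and write $[n]=\{1,\dots,n\}$. This paper is about approximate solutions of the following problems.

\subsection*{Order 3 Tensor Rank (3--TR)} Write a given $T\in\F^{n_1}\otimes\F^{n_2}\otimes\F^{n_3}$ as a sum of as few pure tensors as possible. Their number is $\rank T$.

\subsection*{Special Rank Minimization (1--RM)} For a matrix $A$ and matrices $B_1,\dots,B_s$ of rank at most $1$, minimize the rank of $A+x_1B_1+\cdots+x_sB_s$ over $x\in\F^s$. Matrix completion is the case where the $B_r$ are matrix units.

\subsection*{Special Tensor Rank (STR)} Solve 3--TR for a tensor with slices $A,B_1,\dots,B_s$, where $A$ is arbitrary and the $B_r$ are linearly independent matrices of rank $1$.\\

Derksen \cite{Derksen} proved that rank minimization, matrix completion and tensor rank reduce to one another. His route to 3--TR goes through STR: the rank of the tensor with slices $A,B_1,\dots,B_s$ is $s$ plus the optimum of 1--RM. The term $s$ is harmless for exact computation, but it dilutes any gap between two values of the optimum. We ask how large a gap can survive.

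The exact problem 3--TR is NP-hard \cite{Hastad90,HL}, and it is as hard as solving polynomial equations over $\F$ \cite{SS,Shitov}. Much less is known about approximation. Song, Woodruff and Zhong \cite{SWZ} excluded some constant factor greater than $1$ under the Exponential Time Hypothesis. Bl\"aser, Ikenmeyer, Jindal and Lysikov \cite{BIJL} and Swernofsky \cite{Swernofsky} proved NP-hardness for such a factor. Swernofsky's result covers every field and every factor less than $1+1/1852$, and we know of no published improvement.

We will prove three results.
\begin{itemize}
\item Over every field, 3--TR is NP-hard to approximate within every factor less than $2$ (Theorem~\ref{thm:two}). The reduction is deterministic, its tensors have entries $0$ and $1$, and the same tensors work for all fields.
\item Over every field, STR can be solved within the factor $3/2$ with polynomially many field operations. Over $\Q$, every fixed factor greater than $3/2$ can be reached in polynomial time (Theorem~\ref{thm:alg}).
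\item In characteristic $0$, STR is NP-hard under randomized reductions to approximate within every factor less than $3/2$ (Theorem~\ref{thm:threehalves}).
\end{itemize}
Both hardness results hold even if only an estimate of the rank is required. The last two results show that $3/2$ is the exact limit of Derksen's construction over $\Q$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the first result we adjoin rank $1$ slices to a tensor with a bounded number of slices. Here the factor $2$ is a natural limit as well (Remark~\ref{rem:two}). We do not know whether some larger constant factor can be achieved for 3--TR.

The reductions start from Label Cover (LC) and pass through a problem LIN about linear equations, defined in Section~\ref{sec:LIN}.
$$
\xymatrix@C=4em{
\mbox{LC}\ar@{=>}[r]^{\S\ref{sec:LIN}} & \mbox{LIN}\ar@{=>}[r]^{\S\ref{sec:STR}}\ar@{=>}[dr]_{\S\ref{sec:TR}} & \mbox{STR}\ar[d]\ar@{<->}[r]^{\S\ref{sec:slices}} & \mbox{1--RM}\\
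 & & \mbox{3--TR} &}
$$
There are two difficulties. First, over an infinite field the unknowns range over an infinite set, whereas the analysis of long codes applies to finite alphabets. Lemma~\ref{lem:noise} closes this gap for conditions such as the vanishing of minors. Second, every rank $1$ slice is paid for in the tensor rank. To keep a large gap, almost every slice must be able to save a unit of rank. Derksen's gadget replaces a coefficient matrix of rank $r$ by $(3r^2-r)/2$ matrices of rank $1$, which is too expensive. Sections~\ref{sec:TR} and~\ref{sec:STR} give two replacements.

Several ingredients are borrowed. The noisy long code test is H\aa stad's \cite{Hastad01}, and versions over the integers appear in \cite{GR,OWZ}. We analyze it one label at a time, as Wenner \cite{Wenner} and Chan \cite{Chan} do. Our way of combining independent tests is modelled on Chan's direct sums, and the grid in Section~\ref{sec:TR} is the query pattern of Samorodnitsky and Trevisan \cite{ST}. The generic bases in Section~\ref{sec:STR} were suggested by the fact that free random variables minimize atoms \cite{ACSY}. Recovering a diagonal from off-diagonal minors is classical in factor analysis \cite{Albert}. An approximation algorithm for completing a diagonal over $\F_2$ was given by Kogan \cite{Kogan}.

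\section{Adjoining slices of rank 1}\label{sec:slices}
Suppose that $A\in\F^{n_1}\otimes\F^{n_2}\otimes\F^m$ and that $B_1,\dots,B_s\in\F^{n_1}\otimes\F^{n_2}$ are linearly independent of rank $1$. Let $f_1,\dots,f_s$ be a basis of $\F^s$, and define
\begin{equation}\label{eq:T}
T=A+\sum_{r=1}^sB_r\otimes f_r\ \in\ \F^{n_1}\otimes\F^{n_2}\otimes(\F^m\oplus\F^s).
\end{equation}
The next lemma is the classical substitution method. The case $m=1$ is the reduction in \cite[\S4]{Derksen}.

\begin{lemma}\label{lem:sub}
We have
$$
\rank T=s+\min_{x_1,\dots,x_s\in\F^m}\rank\Big(A+\sum_r B_r\otimes x_r\Big).
$$
\end{lemma}
\begin{proof}
The identity $T=(A+\sum_rB_r\otimes x_r)+\sum_rB_r\otimes(f_r-x_r)$ gives one inequality. For the other, let $T=\sum_{j=1}^l D_j\otimes c_j$ with $D_j$ of rank $1$. Since the $B_r$ are independent, the projections of the $c_j$ to $\F^s$ span $\F^s$. Say that $c_1,\dots,c_s$ project to a basis. There is a linear map $\phi:\F^m\oplus\F^s\to\F^m$ that is the identity on $\F^m$ and kills $c_1,\dots,c_s$. Applying it to the third factor shows that $A+\sum_rB_r\otimes\phi(f_r)$ has rank at most $l-s$.
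\end{proof}

\begin{remark}\label{rem:two}
We have $\max\{s,\rank A\}\le\rank T\le s+\rank A$. So $s$ and $\rank A$ determine $\rank T$ within a factor $2$. To get a larger gap from tensors of the form (\ref{eq:T}), one needs the rank of $A$ itself to be hard to approximate.
\end{remark}

\section{An approximation algorithm for {\bf STR}}\label{sec:alg}
Let $m=1$ and $M(x)=A+\sum_{r=1}^sx_rv_rw_r^t$. In this section we allow the vectors $v_r,w_r$ to be arbitrary. Let $\mu=\min_x\rank M(x)$. The algorithm does not know $\mu$. One round consists of three steps.

\emph{Step 1.} Consider the row vectors $p^tA$, where $p^tv_r=0$ for all $r$. They lie in the row space of every $M(x)$. Restrict all matrices to the common kernel of these row vectors. This lowers the rank of every $M(x)$ by the same amount, and now the columns of $A$ lie in the span of the $v_r$. Then do the same for the transposes, which preserves this property and puts the rows of $A$ in the span of the $w_r^t$. We keep the same notation for the new instance.

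\emph{Step 2.} Choose $J,J'\subseteq[s]$ that index bases of the span of the $v_r$ and of the span of the $w_r$. Choose dual vectors $p_i$ ($i\in J$) and $q_j$ ($j\in J'$) for these bases, and let $I=J\cap J'$. If $p_i^tv_r\ne0$ for some $i\in I$ and $r\notin J\cup J'$, replace $i$ by $r$ in $J$. This enlarges $J\cup J'$, so after at most $s$ replacements there is no such pair. For $i,j\in I$ we then have $(p_i^tv_r)(w_r^tq_j)=0$ unless $r=i=j$. Hence
$$
\big(p_i^tM(x)q_j\big)_{i,j\in I}=G+\diag(x_i\mid i\in I)
$$
for a constant matrix $G$. Moreover, Step 1 gives
\begin{equation}\label{eq:trivial}
\rank M(x)\le\min\{|J|,|J'|\}\le\tfrac12(s+|I|)\qquad\mbox{for all $x$.}
\end{equation}

\emph{Step 3.} Greedily choose disjoint sets $R,C\subseteq I$ of equal size such that the submatrix $G_{R,C}$ is invertible, and such that this pair cannot be extended by one more row and column. Let $I'=I\setminus(R\cup C)$. In the submatrix of $G+\diag(x_i)$ with rows $R\cup I'$ and columns $C\cup I'$, take the Schur complement of $G_{R,C}$. By maximality it is diagonal, so it equals $\diag(x_i-\xi_i\mid i\in I')$ for certain constants $\xi_i$. If $I'$ is empty, return $x=0$. Otherwise set $x_i=\xi_i$ for $i\in I'$, recurse on the other variables, and return the better of the result and $x=0$.

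\begin{theorem}\label{thm:alg}
Over any field, the algorithm finds $x$ with $\rank M(x)\le\frac12(s+3\mu)$, using polynomially many field operations. It therefore solves STR within the factor $3/2$. Over $\Q$, for every fixed $\eps>0$, STR can be solved within the factor $3/2+\eps$ in polynomial time.
\end{theorem}
\begin{proof}
We use induction on $s$. Step 1 subtracts the same nonnegative number from $\mu$ and from every $\rank M(x)$, so it is enough to prove the bound after Step 1. If $|I|\le3\mu$, then $x=0$ works by (\ref{eq:trivial}).

Suppose that $|I|>3\mu$. Let $x^*$ be optimal, and let $b$ be the number of $i\in I'$ with $x_i^*\ne\xi_i$. The Schur complement shows that $|R|+b\le\mu$. Therefore
$$
|I'|=|I|-2|R|>3\mu-2|R|\ge3b,\qquad\mbox{and also}\qquad |I'|>\tfrac13|I|.
$$
The new instance has $s'=s-|I'|<s$ variables. Changing $b$ coordinates of $x^*$ shows that its optimum satisfies $\mu'\le\mu+b$. So $s'+3\mu'\le s+3\mu$, and the induction hypothesis applies.

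By the proof of Lemma~\ref{lem:sub}, we obtain a decomposition of $T$ with at most $s+\frac12(s+3\mu)=\frac32\rank T$ terms.

Over $\Q$, let $s_0$ be the initial number of variables, and recurse only if $|I'|>\eps s_0/3$. There are then at most $3/\eps+1$ rounds, so all numbers have polynomial length. If we stop in a round with $|I|>3\mu$, then $|I|<\eps s_0$. By (\ref{eq:trivial}), the same induction gives the bound $\frac12(s+3\mu+\eps s_0)$.
\end{proof}

\section{Reduction from {\bf LC} to {\bf LIN}}\label{sec:LIN}
An instance of Label Cover is a bipartite graph on $X\sqcup Y$, with a map $\pi:[R]\to[L]$ for each edge. A labeling assigns elements of $[L]$ to $X$ and elements of $[R]$ to $Y$. It satisfies an edge $(u,w)$ if $\pi$ sends the label of $w$ to the label of $u$. We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz,Feige}.
\begin{quote}
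For every $\sigma>0$ there is a polynomial time reduction from SAT to Label Cover on biregular graphs, in which $L$, $R$ and the two degrees depend only on $\sigma$. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\sigma$ of them.
\end{quote}

Fix $\lambda=(\lambda_1,\dots,\lambda_\ell)\in\Z^\ell$. A \emph{$\lambda$-system} consists of disjoint finite sets of variables $V_0,\dots,V_\ell$ and a list of \emph{tests} $(\alpha_0,\dots,\alpha_\ell;c)$ with $\alpha_i\in V_i$ and $c\in\{0,1\}$. Repetitions are allowed. An assignment $z$ of integers to the variables \emph{passes} the test if there is a $g\in\Z$ with
$$
z(\alpha_i)=g+\lambda_i\big(z(\alpha_0)-c\big)\qquad(1\le i\le\ell).
$$
The system is \emph{$(D,\eta)$-unpredictable} if
$$
\Big|\E\Big[(-1)^c\,1_Z\big(\psi(\alpha_0),\dots,\psi(\alpha_\ell)\big)\Big]\Big|\le\eta
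$$
for every field $\F$, every map $\psi$ from the variables to $\F^D$, and every set $Z\subseteq(\F^D)^{\ell+1}$ that is the common zero set of polynomials of degree at most $D$. The expectation is over a random test. The problem LIN is to distinguish almost satisfiable systems from unpredictable ones.

We need some facts from \cite[Chapters 8 and 10]{OD}. Let $\Omega$ be a finite set with the uniform measure, and let $0<\rho<1$. A \emph{$\rho$-copy} of $a\in\Omega^R$ keeps each coordinate with probability $\rho$ and resamples it otherwise, independently. For $\varphi:\Omega^R\to\mathbb R$, let $\N_\rho\varphi(a)$ be the mean of $\varphi$ at a $\rho$-copy of $a$. Let $\E_S$ average over the coordinates in $S$, and put $\partial_S=\operatorname{id}-\E_S$. These operators commute, $\N_\rho\N_{\rho'}=\N_{\rho\rho'}$, and
\begin{equation}\label{eq:inf}
\|\partial_S\varphi\|_2^2\le\sum_{r\in S}\|\partial_r\varphi\|_2^2,\qquad
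\sum_r\|\partial_r\N_{\sqrt\rho}\,\varphi\|_2^2\le\frac{\|\varphi\|_2^2}{1-\rho}.
\end{equation}
The hypercontractivity theorem says that there is a $q\in(2,4)$, depending only on $|\Omega|$ and $\rho$, such that
\begin{equation}\label{eq:hyper}
\|\N_\rho\varphi\|_q\le\|\varphi\|_2\qquad\mbox{for all $R$ and $\varphi$.}
\end{equation}

The next lemma says that, in the presence of noise, a table of vectors behaves like a table over a bounded alphabet as far as linear conditions are concerned.

\begin{lemma}\label{lem:noise}
Given $\Omega,\rho,D$ and $\eta>0$, there is a number $B$ with the following property, for all $R$ and all fields $\F$. Let $\psi:\Omega^R\to\F^D$ be any map. Let $a\in\Omega^R$ be uniform, let $a'$ be a $\rho$-copy of $a$, and let $H$ be a random subspace of $\F^D$ that has finitely many values and is conditionally independent of $a'$ given $a$. Then there is a map $\Psi$ from $\Omega^R$ to the subspaces of $\F^D$, with at most $B$ values, such that $\psi(b)\in\Psi(b)$ for all $b$ and
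$$
\Pr\big[\psi(a')\in H\mbox{ and }\Psi(a')\not\subseteq H\big]\le\eta.
$$
\end{lemma}
\begin{proof}
Put $\rho_0=\rho^{1/(D+1)}$. We may assume that $a'$ is obtained from a chain $a=b_{D+1},b_D,\dots,b_0=a'$, where $b_i$ is a $\rho_0$-copy of $b_{i+1}$ made with fresh randomness.

Let $n$ be an integer with $D(D+1)/(n+1)\le\eta/2$. Define finite sets $S_i(b)\subseteq\F^D$ as follows. Let $S_0(b)=\{\psi(b)\}$. For each $i\le D$ and each $b$, draw $n$ independent $\rho_0$-copies $b^1,\dots,b^n$ of $b$, and let $S_{i+1}(b)=S_i(b^1)\cup\dots\cup S_i(b^n)$. Put
$$
W_i=\spn\big(S_i(b_i)\cap H\big).
$$
Condition on $H$, on $b_{i+1}$ and on the map $S_i$. Then $b_i$ and the $n$ copies drawn for $b_{i+1}$ are independent and identically distributed. Among any $n+1$ subspaces of $\F^D$, at most $D$ fail to lie in the sum of the others. By symmetry, $\Pr[W_i\not\subseteq W_{i+1}]\le D/(n+1)$. So we can fix the maps $S_i$ in such a way that
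$$
W_0\subseteq W_1\subseteq\dots\subseteq W_{D+1}
$$
holds with probability at least $1-\eta/2$. In that event $W_i=W_{i+1}$ for some $i$, by dimension.

Let $\mathcal L(b)$ be the set of spans of subsets of $\bigcup_iS_i(b)$. Its size is bounded by a number $\Lambda$ that depends only on $n$ and $D$. For a subspace $W$, let $\chi_W$ be the indicator function of $\{b\mid W\in\mathcal L(b)\}$, and let $\mu_W$ be its mean. Then $\sum_W\mu_W\le\Lambda$. Take $q$ as in (\ref{eq:hyper}) for $\rho_0$, and let $\delta=\frac12-\frac1q>0$. By H\"older's inequality,
$$
\Pr\big[W\in\mathcal L(b_i)\cap\mathcal L(b_{i+1})\big]=\langle\chi_W,\N_{\rho_0}\chi_W\rangle\le\mu_W^{1-1/q}\mu_W^{1/2}=\mu_W^{1+\delta}.
$$
Choose $\theta>0$ with $(D+1)\Lambda\theta^\delta\le\eta/2$, and call $W$ \emph{heavy} if $\mu_W\ge\theta$. Summing over $i$ and over the subspaces that are not heavy, we see that with probability at least $1-\eta/2$ every member of every $\mathcal L(b_i)\cap\mathcal L(b_{i+1})$ is heavy.

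Let $\Psi(b)$ be the intersection of the heavy subspaces that contain $\psi(b)$, or $\F^D$ if there are none. There are at most $\Lambda/\theta$ heavy subspaces, so $\Psi$ has at most $2^{\Lambda/\theta}$ values. With probability at least $1-\eta$, some $W_i$ is heavy and satisfies $W_0\subseteq W_i\subseteq H$. If in addition $\psi(a')\in H$, then $\psi(a')\in W_0$, so $\Psi(a')\subseteq W_i\subseteq H$.
\end{proof}

We now construct a $\lambda$-system from an instance of Label Cover. Fix integers $Q,M$ and a rational $\rho\in(0,1)$. Identify $\Z_Q$ with $\{0,\dots,Q-1\}$, and similarly for $\Z_M$. Let $V_0=X\times\Z_Q^L$, and let $V_1,\dots,V_\ell$ be disjoint copies of $Y\times\Z_M^R$. To draw a test, choose an edge $(u,w)$ with its map $\pi$, and choose $f\in\Z_Q^L$, $g\in\Z_M^R$ and $c\in\{0,1\}$, all uniformly and independently. Put
$$
a_0=(f_j+c\bmod Q)_{j\in[L]},\qquad a_i=(g_r+\lambda_if_{\pi(r)}\bmod M)_{r\in[R]}\quad(1\le i\le\ell).
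$$
Take independent $\rho$-copies $a_i'$ of the $a_i$. The test has the variables $\alpha_0=(u,a_0')$ and $\alpha_i=(w,a_i')$, and the bit $c$. We list all outcomes, with multiplicities proportional to their probabilities.

\begin{theorem}\label{thm:LIN}
Fix $\lambda$, $D$ and $\eps,\eta>0$. There is a polynomial time reduction from SAT to $\lambda$-systems with the following properties.
\begin{enumerate}
\item Every variable in $V_i$ occurs in exactly $\Delta_i$ tests, for constants $\Delta_0,\dots,\Delta_\ell$.
\item If the formula is satisfiable, then some assignment passes at least a fraction $1-\eps$ of the tests.
\item Otherwise the system is $(D,\eta)$-unpredictable.
\end{enumerate}
\end{theorem}
\begin{proof}
Each $\alpha_i$ is uniform in $V_i$, and the graph has constant degrees. This gives (1).

Given a labeling that satisfies all edges, let $z(u,a)$ and $z(w,a)$ be the coordinate of $a$ at the label of $u$ and of $w$, respectively. The test is passed unless one of these $\ell+1$ coordinates is resampled or changed by the reduction modulo $Q$ or $M$. That has probability at most
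$$
(\ell+1)(1-\rho)+\frac1Q+\frac QM\sum_i|\lambda_i|.
$$
We choose $\rho$, $Q$ and $M$ to make this at most $\eps$, which gives (2). These parameters do not depend on $\sigma$. We prove (3) for small $\sigma$, first for bounded functions and then for zero sets.

\emph{Bounded functions.} Let $\varphi_i:V_i\to[0,1]$ be arbitrary. We claim that
\begin{equation}\label{eq:bounded}
\E_{(u,w)}\Big|\E\Big[(-1)^c\prod_{i=0}^\ell\varphi_i(\alpha_i)\ \Big|\ (u,w)\Big]\Big|\le2^\ell\ell\,\Gamma^2\sigma^{1/p},
\end{equation}
where $\Gamma=1/(1-\rho)$, and $p>2$ depends only on $M$ and $\rho$. Namely, take $q$ as in (\ref{eq:hyper}) for $\Z_M$ and $\sqrt\rho$, and define $p$ by $1/p+2/q=1$.

Fix an edge and the bit $c$. Put $F_0=\N_\rho\varphi_0(u,\cdot)$ and $F_i=\N_\rho\varphi_i(w,\cdot)$ for $i\ge1$. Define
$$
I_{u,j}=\|\partial_j\N_{\sqrt\rho}\,\varphi_0(u,\cdot)\|_2^2,\qquad
I_{w,r}=\sum_{i=1}^\ell\|\partial_r\N_{\sqrt\rho}\,\varphi_i(w,\cdot)\|_2^2,\qquad
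J_j=\sum_{r\in\pi^{-1}(j)}I_{w,r}.
$$
By (\ref{eq:inf}) we have $\sum_jI_{u,j}\le\Gamma$ and $\sum_rI_{w,r}\le\ell\Gamma$. Write $F_0=\E F_0+\sum_jG_j$, where $G_j=\E_{[j-1]}\partial_jF_0$. Then $|G_j|\le1$ and $\|G_j\|_2^2\le I_{u,j}$, so $\|G_j\|_p\le I_{u,j}^{1/p}$.

Consider $\E[G_j(a_0)\prod_{i\ge1}F_i(a_i)]$. With $S=\pi^{-1}(j)$, substitute $F_i=\E_SF_i+\partial_SF_i$ and expand. The term without any factor $\partial_SF_i$ vanishes on averaging over $f_j$. A term with exactly one such factor vanishes on averaging over the $g_r$ with $r\in S$. By (\ref{eq:inf}) and (\ref{eq:hyper}) we have $\|\partial_SF_i\|_q\le J_j^{1/2}$. All factors have absolute value at most $1$, and each $a_i$ is uniform. So by H\"older's inequality each of the other terms has absolute value at most $I_{u,j}^{1/p}J_j$. Hence
$$
\Big|\E\prod_{i\ge0}F_i(a_i)-\E F_0\cdot\E\prod_{i\ge1}F_i(a_i)\Big|\le2^\ell\sum_jI_{u,j}^{1/p}J_j.
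$$
The second term on the left does not depend on $c$. Thus the right side bounds the absolute value in (\ref{eq:bounded}).

Now label the vertices independently, giving $u$ the label $j$ with probability at least $I_{u,j}/\Gamma$, and giving $w$ the label $r$ with probability at least $I_{w,r}/(\ell\Gamma)$. At most a fraction $\sigma$ of the edges is satisfied, so $\E_{(u,w)}\sum_jI_{u,j}J_j\le\ell\Gamma^2\sigma$. By H\"older's inequality,
$$
\E_{(u,w)}\sum_jI_{u,j}^{1/p}J_j\le(\ell\Gamma)^{1-1/p}(\ell\Gamma^2\sigma)^{1/p}\le\ell\Gamma^2\sigma^{1/p}.
$$
This proves (\ref{eq:bounded}).

\emph{Zero sets.} Let $\psi$ and $Z$ be given. Replace each $\psi(\alpha)$ by the vector of all monomials of degree at most $D$ in its coordinates. Its length depends only on $D$, and $Z$ is now defined by the vanishing of a multilinear map $\Phi$ in $\ell+1$ arguments. We define subspaces $\Psi(\alpha)\ni\psi(\alpha)$ for $\alpha$ in $V_0,V_1,\dots,V_\ell$ in turn. At stage $i$, let
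$$
H_i=\big\{y\ \big|\ \Phi\big(\Psi(\alpha_0),\dots,\Psi(\alpha_{i-1}),y,\psi(\alpha_{i+1}),\dots,\psi(\alpha_\ell)\big)=0\big\},
$$
where vanishing on subspaces means vanishing identically. Condition on the Label Cover vertex of $\alpha_i$. Then $a_i$ is uniform, and $H_i$ is conditionally independent of $a_i'$ given $a_i$. Apply Lemma~\ref{lem:noise} with error $\eta/(2\ell+2)$ to define $\Psi$ on the variables in $V_i$ that belong to this vertex.

After the last stage, the events $\Phi(\psi(\alpha_0),\dots,\psi(\alpha_\ell))=0$ and $\Phi(\Psi(\alpha_0),\dots,\Psi(\alpha_\ell))=0$ differ with probability at most $\eta/2$. For each $i$ and each vertex, number the values of $\Psi$ by elements of $[B]$, where $B$ does not depend on $\sigma$ or $\F$. The second event is determined by the edge and the $\ell+1$ numbers. Apply (\ref{eq:bounded}) to the indicator functions of each of the $B^{\ell+1}$ tuples of numbers. We get
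$$
|\E[(-1)^c1_Z]|\le\eta/2+B^{\ell+1}2^\ell\ell\,\Gamma^2\sigma^{1/p},
$$
and this is at most $\eta$ for small $\sigma$.
\end{proof}

The next two sections combine several tests in the same way. Take $n$ systems, not necessarily distinct, and let $\cT$ be the list of all $n$-tuples $\tau$ that consist of one test from each. Let $c(\tau)\in\{0,1\}^n$ be the vector of their bits. There are $k$ \emph{players}. Each player sees exactly one variable from each of the $n$ tests, in a position that is fixed in advance. A \emph{vertex} is a player together with a possible view, and $V$ is the set of vertices. A tuple $\tau$ determines $k$ distinct vertices $\tau(1),\dots,\tau(k)$, and we also write $\tau$ for this set. For $x:V\to\F^m$, let $x(\tau)=(x(\tau(1)),\dots,x(\tau(k)))$.

\begin{lemma}\label{lem:hybrid}
Suppose that the $n$ systems are $(km,\eta)$-unpredictable. For each $c\in\{0,1\}^n$, let $G(y,c)$ be a matrix with at most $k$ rows whose entries are affine functions of $y\in(\F^m)^k$. Then for every $x:V\to\F^m$ we have
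$$
\E_\tau\rank G\big(x(\tau),c(\tau)\big)\ge\min_y\E_{c}\rank G(y,c)-nk\eta,
$$
where $c$ on the right is uniform.
\end{lemma}
\begin{proof}
We replace the bits of $c(\tau)$ by fresh uniform bits, one at a time. When replacing the $j$-th bit, fix all other tests and all other bits. Let $(\alpha_0,\dots,\alpha_\ell;b)$ be the $j$-th test. The values of $x$ at the players who see $\alpha_i$ form a vector $\psi(\alpha_i)$ of length at most $km$. For $0\le r<k$ and each value $b'$ of the $j$-th bit, the condition $\rank G\le r$ defines a zero set $Z_{b'}$ of polynomials of degree at most $k$ in these vectors. The replacement changes the probability of this condition by
$$
\Big|\E\big[1_{Z_b}-\tfrac12(1_{Z_0}+1_{Z_1})\big]\Big|=\tfrac12\Big|\E\big[(-1)^b(1_{Z_0}-1_{Z_1})\big]\Big|\le\eta.
$$
So it changes the expected rank by at most $k\eta$. At the end the bits are independent of $x(\tau)$.
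\end{proof}

\section{Reduction from {\bf LIN} to {\bf 3--TR}}\label{sec:TR}
Take $\lambda=(0,1)$. Passing a test then means that
$$
z(\alpha_1)-z(\alpha_2)=c-z(\alpha_0).
$$
Fix $t\ge2$, and put $k=t^2$, $d=2k$ and $m=n=kd$. Apply Theorem~\ref{thm:LIN} with error $1/(td)$ in (2), $D=km$ and $\eta=1/(2nk)$, and use $n$ copies of the resulting system.

The players are the cells of a $t\times t$ grid, and we place $d$ of the $n$ tests in each cell. A player sees $\alpha_1$ from the tests in the other cells of its row, $\alpha_2$ from the tests in the other cells of its column, and $\alpha_0$ from all remaining tests. Every vertex lies in the same constant number of tuples $\tau\in\cT$.

The coordinates of $\F^m$ correspond to the tests. For $v\in\tau$, let $c_{\tau,v}\in\{0,1\}^m$ agree with $c(\tau)$ on the cell of the player of $v$, and be $0$ elsewhere. For $x:V\to\F^m$, define
$$
r_\tau(x)=\dim\spn\{x(v)+c_{\tau,v}\mid v\in\tau\}.
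$$

\begin{lemma}\label{lem:grid}
Let $\F$ be any field. If the formula is satisfiable, then $\E_\tau r_\tau(x)\le3t$ for some $x$. Otherwise $\E_\tau r_\tau(x)\ge k-1$ for all $x$.
\end{lemma}
\begin{proof}
Let $z$ be as in Theorem~\ref{thm:LIN}(2). Define the coordinates of $x(v)$ to be $-z(\alpha_0)$ on the player's own cell, $z(\alpha_1)$ on the rest of its row, $-z(\alpha_2)$ on the rest of its column, and $0$ elsewhere. These values depend only on the view. Given $\tau$, let $y_a$ have coordinates $z(\alpha_1)$ on row $a$ and $0$ elsewhere. Let $y_b'$ have coordinates $z(\alpha_2)$ on column $b$ and $0$ elsewhere. For the player $(a,b)$, the vector $x(v)+c_{\tau,v}$ equals $y_a-y_b'$, except possibly at the coordinates of failed tests. So $r_\tau(x)$ is at most $2t$ plus the number of failed tests. The expected number of failed tests is at most $n/(td)=t$.

For the second statement, fix arbitrary vectors $y_1,\dots,y_k\in\F^m$, and add uniform bits to each $y_i$ on the $d$ coordinates of its own cell. An affine subspace of $\F^d$ of dimension less than $k$ contains at most $2^k$ points of $\{0,1\}^d$, because it projects injectively to some $k$ coordinates. So each of the new vectors lies in the span of the earlier ones with probability at most $2^{k-d}=2^{-k}$. Their expected rank is at least $k-k2^{-k}\ge k-\frac12$. Now apply Lemma~\ref{lem:hybrid}.
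\end{proof}

\begin{example}
Take a $2\times2$ grid with one test in each cell, and write $z_i^{ab}$ for the value of $\alpha_i$ in the cell $(a,b)$. The four vectors $x(v)+c_{\tau,v}$ are the rows of
$$
\begin{pmatrix}
c^{11}-z_0^{11}&z_1^{12}&-z_2^{21}&0\\
z_1^{11}&c^{12}-z_0^{12}&0&-z_2^{22}\\
-z_2^{11}&0&c^{21}-z_0^{21}&z_1^{22}\\
0&-z_2^{12}&z_1^{21}&c^{22}-z_0^{22}
\end{pmatrix}.
$$
Each row uses at most one variable from each test. If all four tests are passed, then the sum of the outer two rows equals the sum of the inner two.
\end{example}

Lemma~\ref{lem:grid} concerns a sum of ranks in which each unknown $x(v)$ occurs many times. We will turn this sum into the rank of one matrix in which each row has its own unknown.

Let $t=\theta^2$, where $\theta$ is a large integer. Repeat every member of $\cT$ exactly $\theta$ times. Then each vertex lies in $\Delta=\theta N$ members, for a constant integer $N$. Color the members of $\cT$ greedily with $\chi=k\Delta$ colors, so that members with a common vertex get different colors. Let $\gamma(\tau)\in[\chi]$ be the color of $\tau$.

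A \emph{row} is a pair $(v,i)\in V\times[N]^\chi$. There are $s=|V|N^\chi$ rows. A \emph{block} is a pair $(\tau,\mathfrak l)$, where $\mathfrak l\subseteq[N]^\chi$ is a line parallel to the axis $\gamma(\tau)$. Since $k|\cT|=\Delta|V|$, the number of blocks is
$$
s'=|\cT|N^{\chi-1}=s\theta/k.
$$
The row $(v,i)$ \emph{meets} the block $(\tau,\mathfrak l)$ if $v\in\tau$ and $i\in\mathfrak l$. Using standard basis vectors indexed by rows and blocks, define
$$
T=\sum_{(v,i)\mbox{\scriptsize\ meets }(\tau,\mathfrak l)}e_{v,i}\otimes e_{\tau,\mathfrak l}\otimes\big(c_{\tau,v}+f_{v,i}\big)\ \in\ \F^s\otimes\F^{s'}\otimes(\F^m\oplus\F^s).
$$
This tensor has entries $0$ and $1$, and it can be computed in polynomial time. It has the form (\ref{eq:T}). Indeed, the coefficient of $f_{v,i}$ is a nonzero matrix supported on the single row $(v,i)$, so these coefficients are independent and have rank $1$.

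\begin{theorem}\label{thm:two}
For every $\eps>0$ there is a polynomial time reduction from SAT to pairs $(T,s)$, where $T$ is an order $3$ tensor with entries in $\{0,1\}$, with the following property. If the formula is satisfiable, then $\rank T\le(1+\eps)s$ over every field. Otherwise $\rank T\ge(2-\eps)s$ over every field.

In particular, over every field 3--TR is NP-hard to approximate within every factor less than $2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sub}, $\rank T$ is $s$ plus the smallest rank of
$$
S(x)=\sum_{(v,i)\mbox{\scriptsize\ meets }(\tau,\mathfrak l)}e_{v,i}\otimes e_{\tau,\mathfrak l}\otimes\big(x(v,i)+c_{\tau,v}\big)
$$
over all choices of vectors $x(v,i)\in\F^m$.

If the formula is satisfiable, take $x(v,i)=x(v)$ with $x$ as in Lemma~\ref{lem:grid}. The slice of $S(x)$ at the block $(\tau,\mathfrak l)$ has rank $r_\tau(x)$. Each $\tau$ occurs in equally many blocks, so
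$$
\rank T\le s+3ts'=(1+3/\theta)s.
$$

Suppose that the formula is unsatisfiable, and let $x$ be arbitrary. Flatten $S(x)$ to a matrix with $s$ rows and $s'm$ columns. We will show that almost all of its rows are independent.

Fix a total order on $V$. Call a triple $(v,i,\tau)$ with $v\in\tau$ \emph{good} if $x(v,i)+c_{\tau,v}$ is not in the span of the vectors $x(v',i)+c_{\tau,v'}$ with $v'\in\tau$ and $v'<v$. For fixed $i$, the number of good triples is $\sum_\tau r_\tau(x(\cdot,i))\ge(k-1)|\cT|$. So at most a fraction $1/k$ of all triples is not good. Hence at least $(1-2/k)s$ rows belong to $\Delta/2$ or more good triples.

Choose $a\in[N]^\chi$ uniformly. Order the rows $(v,i)$ first by the Hamming distance from $i$ to $a$, then lexicographically by $i$, and then by $v$. Suppose that $(v,i,\tau)$ is good and that $i_{\gamma(\tau)}=a_{\gamma(\tau)}$. Let $\mathfrak l$ be the line through $i$ in the direction $\gamma(\tau)$. Every other point of $\mathfrak l$ is farther from $a$ than $i$ is. So the earlier rows that meet $(\tau,\mathfrak l)$ are exactly the rows $(v',i)$ with $v'\in\tau$ and $v'<v$. Looking at the $m$ columns of this block, we see that the row $(v,i)$ is not in the span of the earlier rows.

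The tuples that contain $v$ have distinct colors. So a row in at least $\Delta/2$ good triples has such a $\tau$ with probability at least
$$
1-(1-1/N)^{\Delta/2}\ge1-e^{-\theta/2}.
$$
Taking the expectation over $a$, the flattening has rank at least $(1-2/k-e^{-\theta/2})s$. The rank of $S(x)$ is at least the rank of its flattening, and therefore
$$
\rank T\ge(2-2/k-e^{-\theta/2})s.
$$
Since $k=\theta^4$, a large $\theta$ gives both bounds.
\end{proof}

\section{Reduction from {\bf LIN} to {\bf STR}}\label{sec:STR}
In this section $\F$ has characteristic $0$, and $m=1$. Let $k=2h+1\ge3$ and $L=k!$. For $i\in[k]$, put $\nu_i=(1,i,\dots,i^{h-1})^t$ and $\omega_i=(-1)^i\binom{k-1}{i-1}$. For $y\in\F^k$, define the $h\times h$ Hankel matrix
$$
H(y)=\sum_{i=1}^k\omega_iy_i\nu_i\nu_i^t=U\diag(y)W,
$$
where $U$ has the columns $\omega_i\nu_i$ and $W$ has the rows $\nu_i^t$. We have $\sum_i\omega_ip(i)=0$ for every polynomial $p$ of degree at most $k-2$. So $H(y)=0$ if $y_i$ is an affine function of $i$.

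\begin{lemma}\label{lem:hankel}
If $y\in\F^k$ is fixed and $c\in\{0,1\}^k$ is uniform, then $\E\rank H(y+Lc)\ge h-\frac12\sqrt k$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the corank of $H(y+Lc)$, and let $\kappa_i$ be the corank after flipping $c_i$. Then $|\kappa_i-\kappa|\le1$. View the kernel as a space of polynomials of degree less than $h$. If $\kappa\ge1$, these have at most $h-\kappa$ common zeros. If $i$ is not a common zero, then $\nu_i$ is not in the column space of the symmetric matrix $H(y+Lc)$, so $\kappa_i=\kappa-1$. Thus $\sum_i(\kappa_i-\kappa)\le2(h-\kappa)-k\le-2\kappa$. It follows that
$$
\sum_i(\kappa_i^2-\kappa^2)\le2\kappa\sum_i(\kappa_i-\kappa)+k\le k-4\kappa^2,
$$
and this also holds if $\kappa=0$. The left side has mean $0$, so $\E\kappa^2\le k/4$.
\end{proof}

We use $n=k$ systems and $k$ players. The $j$-th system comes from Theorem~\ref{thm:LIN} with the coefficients $\lambda_i=L/(i-j)$, indexed by $i\in[k]\setminus\{j\}$. We take the error in (2) to be $1/k^2$, and $D=k$ and $\eta=1/(2k^2)$. From the $j$-th test, player $j$ sees $\alpha_0^{(j)}$ and each player $i\ne j$ sees $\alpha_i^{(j)}$. For $x:V\to\F$, define
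$$
r_\tau(x)=\rank H\big(x(\tau)+Lc(\tau)\big).
$$

\begin{lemma}\label{lem:line}
If the formula is satisfiable, then $\E_\tau r_\tau(x)\le1$ for some integer valued $x$. Otherwise $\E_\tau r_\tau(x)\ge h-\sqrt k$ for all $x$.
\end{lemma}
\begin{proof}
Let $z_j$ be an assignment for the $j$-th system as in Theorem~\ref{thm:LIN}(2). At a vertex of player $i$, let
$$
x=-Lz_i(\alpha_0^{(i)})-\sum_{j\ne i}(i-j)z_j(\alpha_i^{(j)}).
$$
With probability at least $1-1/k$ all $k$ tests are passed, say with the integers $g_1,\dots,g_k$. Then
$$
x(\tau(i))+Lc_i=-\sum_{j=1}^k\Big((i-j)g_j+L\big(z_j(\alpha_0^{(j)})-c_j\big)\Big).
$$
This is an affine function of $i$, so $r_\tau(x)=0$. Hence $\E_\tau r_\tau(x)\le h/k\le1$. The second statement follows from Lemmas~\ref{lem:hybrid} and~\ref{lem:hankel}.
\end{proof}

The sum $\sum_\tau r_\tau(x)$ is the rank of a block diagonal matrix, in which an unknown $x(v)$ that occurs $\Delta$ times has a coefficient matrix of rank $\Delta$. We will take many copies, and split the coefficient into matrices of rank $1$ along a generic basis.

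Let $K=k^4$. A \emph{cell} is a pair $(\tau,a)\in\cT\times[K]$, and an \emph{index} is a triple $(\tau,a,i)$ with $i\in[k]$. There are $s=kK|\cT|$ indices. We say that $(\tau,a,i)$ \emph{belongs to} the vertex $\tau(i)$. Let $\mathbf U$ and $\mathbf W$ be block diagonal, with one copy of $U$ and of $W$ for each cell. Let $\mathbf C$ be the diagonal $s\times s$ matrix with the entry $Lc_i(\tau)$ at $(\tau,a,i)$.

Let $P$ be an invertible $s\times s$ matrix whose entry at a pair of indices is $0$ unless they belong to the same vertex. Call the other entries \emph{free}. For $x\in\F^s$, define
$$
M(x)=\mathbf U\big(\mathbf C+P\diag(x)P^{-1}\big)\mathbf W.
$$
The coefficient of each $x_r$ has rank at most $1$, so this is an instance of 1--RM. If $x_r$ depends only on the vertex of $r$, then $\diag(x)$ commutes with $P$, and
\begin{equation}\label{eq:honest}
\rank M(x)=K\sum_\tau r_\tau(x).
\end{equation}
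For generic $P$, other choices of $x$ cannot do much better.

\begin{lemma}\label{lem:generic}
Suppose that $\F=\C$ and that the free entries of $P$ are algebraically independent over $\Q$. Then for every $x\in\C^s$ we have
$$
\rank M(x)\ge K\min_{\xi:V\to\C}\sum_\tau r_\tau(\xi)-\frac{(k+1)s}{\sqrt K}.
$$
\end{lemma}
\begin{proof}
By taking a Schur complement, we see that the matrix
$$
Z(P,x)=\begin{pmatrix}P&\mathbf W\\ \mathbf U(\mathbf CP+P\diag(x))&0\end{pmatrix}
$$
has rank $s+\rank M(x)$. Its columns lie in a direct sum of copies of $\C^k\oplus\C^h$, one for each cell. The last $hK|\cT|$ columns are independent. Dividing by their span replaces each copy by $Y=(\C^k/\operatorname{im}W)\oplus\C^h$, for which we fix a rational basis. Let $u_1,\dots,u_s$ be the images of the first $s$ columns. Then
\begin{equation}\label{eq:span}
\rank M(x)=\dim\spn\{u_1,\dots,u_s\}-(k-h)K|\cT|.
\end{equation}
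For $\zeta\in\C$, let $y_{\tau,i}(\zeta)\in Y$ be the image of $\big(e_i,\,(\zeta+Lc_i(\tau))\omega_i\nu_i\big)$. If $r$ belongs to $\tau(i)$, then the component of $u_r$ in the cell $(\tau,a)$ is
$$
P_{(\tau,a,i),r}\;y_{\tau,i}(x_r).
$$
The same Schur complement for a single cell, with $P$ the identity, gives
\begin{equation}\label{eq:onecell}
\dim\spn\{y_{\tau,i}(\zeta_i)\mid i\in[k]\}=k-h+\rank H(\zeta+Lc(\tau))\qquad(\zeta\in\C^k).
\end{equation}

Permute the indices of each vertex uniformly and independently. The images of $(\tau,a,1),\dots,(\tau,a,k)$ form the \emph{team} $(\tau,a)$. The teams partition the indices. If a team of $\tau$ has the members $r_1,\dots,r_k$, let its \emph{value} be the number (\ref{eq:onecell}) for $\zeta_i=x_{r_i}$. The members are independent uniform indices of the $k$ vertices of $\tau$. So the expected total value of the teams is $K\,\E_\xi\sum_\tau(k-h+r_\tau(\xi))$, where each $\xi(v)$ is the value of $x$ at an independent uniform index of $v$. Fix permutations for which the total value is at least
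\begin{equation}\label{eq:value}
(k-h)K|\cT|+K\min_\xi\sum_\tau r_\tau(\xi).
\end{equation}

We process the teams $(\tau,a)$ with $a\le K-\sqrt K$ one at a time. We maintain a set of \emph{accepted} vectors $u_r$ and a set of \emph{used} cells, such that the accepted vectors are independent after projection to the used cells. Both sets start empty. For the current team, choose a subset $R$ of its members whose vectors $y_{\tau,i}(x_{r_i})$ form a basis of the span in (\ref{eq:onecell}). Look for an unused cell $(\tau,a')$ such that the invariant persists if we accept the $u_r$ with $r\in R$ and use this cell. If there is one, do so. Otherwise the team \emph{fails}.

Suppose that the team fails. There are at least $\sqrt K$ unused cells $(\tau,a')$. For such a cell, consider the $|R|$ entries $p_i=P_{(\tau,a',i),r_i}$ with $r_i\in R$. Choose a nonzero maximal minor of the accepted vectors on the used cells, and a nonzero maximal minor of the vectors $y_{\tau,i}(x_{r_i})$ with $r_i\in R$. Together their coordinates define a maximal minor of the accepted vectors and the $u_r$, $r\in R$, on the used cells and $(\tau,a')$. Regard this minor as a polynomial in the $p_i$. The coefficient of $\prod_ip_i$ is, up to sign, the product of the two chosen minors, so the polynomial is nonzero. Its value is $0$, because the team fails. Its coefficients lie in the field generated by $x$, by the columns of $P$ of the earlier teams, and by the entries of the current team's columns in used cells.

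Different unused cells give such relations on disjoint sets of entries. So, over the field generated by $x$ and the columns of the earlier teams, the transcendence degree of the current team's free entries is less than their number by at least $\sqrt K$. On the other hand, the transcendence degree of all free entries over $\Q(x)$ is less than their number by at most $s$. Transcendence degree is additive in towers, so at most $s/\sqrt K$ teams fail.

Each team has value at most $k$. The failed teams have total value at most $ks/\sqrt K$, and the teams that were not processed have total value at most $k|\cT|\sqrt K=s/\sqrt K$. The number of accepted vectors is the total value of the other teams. The lemma now follows from (\ref{eq:span}) and (\ref{eq:value}).
\end{proof}

\begin{theorem}\label{thm:threehalves}
For every $\eps>0$ there is a randomized polynomial time reduction from SAT to instances $A,B_1,\dots,B_s$ of STR with rational entries, such that with probability at least $2/3$ the following holds over all fields of characteristic $0$. If the formula is satisfiable, then the tensor has rank at most $(1+\eps)s$. Otherwise it has rank at least $(\frac32-\eps)s$.

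In particular, the factor $3/2$ in Theorem~\ref{thm:alg} cannot be lowered over $\Q$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}
\begin{proof}
If the formula is satisfiable, then by (\ref{eq:honest}) and Lemma~\ref{lem:line} there is, for every invertible $P$, an integer vector $x$ with $\rank M(x)\le K|\cT|=s/k$.

Suppose that it is unsatisfiable. For $P$ as in Lemma~\ref{lem:generic} and all $x\in\C^s$, we have
\begin{equation}\label{eq:no}
\rank M(x)\ge\frac{h-\sqrt k}{k}\,s-\frac{k+1}{k^2}\,s\ge\beta s,\qquad\mbox{where }\beta=\frac12-\frac1{\sqrt k}-\frac3k.
\end{equation}
The complex pairs $(P,x)$ with $\rank Z(P,x)<s+\beta s$ form a variety. It is defined over $\Q$ by polynomials of degree at most $4s$ in at most $s^2+s$ variables. Its projection to the space of free entries contains no point with algebraically independent coordinates, so it is not dense. By the B\'ezout inequality \cite{Heintz}, the degrees of the components of the variety sum to at most $(4s)^{s^2+s}$. So the projection lies in a hypersurface of at most this degree.

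Choose the free entries to be random integers with polynomially many bits. By the Schwartz--Zippel lemma, with probability at least $2/3$ the matrix $P$ is invertible and avoids the hypersurface. Then (\ref{eq:no}) holds for all $x\in\C^s$. By the Nullstellensatz it holds over every field of characteristic $0$.

It remains to make the coefficient matrices independent. Write $M(x)=A+\sum_rx_rv_rw_r^t$, and let $b=\lceil\sqrt s\,\rceil$. Append to $v_r$ and $w_r$ standard basis vectors of $\F^b$, using a different pair for each $r$, and pad $A$ with zeros. The new coefficient matrices have rank $1$ and are independent. We have added $b$ rows and $b$ columns, so $\rank M(x)$ does not decrease, and it increases by at most $2b\le s/k$. By Lemma~\ref{lem:sub}, the tensor has rank at most $(1+2/k)s$ in the first case and at least $(1+\beta)s$ in the second. Take $k$ large.
\end{proof}

\end{document}
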